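\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{example}[thm]{Example}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Error Accumulation in Repeated Kolmogorov Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distribution of a sum of $n$ task durations can be estimated by adding one task at a time and replacing each partial sum by the closest random variable with $m$ values in Kolmogorov distance. The known bound on the final error is $O(n/m)$. We determine the true error for identically distributed tasks with a regular density on a bounded interval, and find that it is decided by symmetry. For a symmetric density the error is $\sqrt n/m$ up to a logarithmic factor, and it tends to zero exactly when $m/\sqrt n\to\infty$. For every other density it tends to zero exactly when $m/n\to\infty$, and for subexponential $m$ it is then $(\kappa+o(1))n/m$, with an explicit constant $\kappa>0$. The one-sided approximation obeys the linear law for all these densities, with $\kappa\ge 1/2$. In the two-sided case the linear error comes from the tails: clipping them, although never better in a single step, reduces the error to about $n^{3/4}/m$.
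\end{abstract}

\section{Introduction}

Several algorithms are known for shrinking the table of a random variable while changing its cumulative distribution function (cdf) as little as possible~\cite{CSW,CGW18,CFW,CGW22}. In particular, Cohen, Grinshpoun and Weiss~\cite{CGW22} study how to find efficiently the best table of a given size under the Kolmogorov distance $d_K(X,X')=\sup_t|F_X(t)-F_{X'}(t)|$, with or without a constraint on the sign of the error.

These algorithms were designed for estimating the probability that a schedule misses a deadline. There the approximation is applied many times: the tasks of a sequence are added one by one, and the table is shrunk after each addition. Every step is optimal by itself, but only the last table is used. We ask how accurate that table is. The available answer is the sum of the errors of the steps, which allows for no cancellation between them.

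Our main contribution is an answer for each fixed task distribution in a standard class. We write $|X|$ for the size of the support of $X$.

\begin{definition}
An optimal $m$-approximation of $X$ minimises $d_K(X,X')$ over all $X'$ with $|X'|\le m$. We also call it two-sided. An optimal one-sided $m$-approximation minimises the same distance under the additional constraint $F_{X'}\ge F_X$.
\end{definition}

\begin{definition}
A random variable is regular if it has a density of bounded variation that is continuous and positive on a bounded open interval and is zero elsewhere.
\end{definition}

Uniform, triangular, beta (with parameters at least one) and truncated normal durations are regular. Let $S_n$ be the sum of $n$ independent copies of a regular $Y$, and let $S_n'$ be the result of taking an optimal $m$-approximation after each addition. Put
$$L=\log\left(3+m/\sqrt n\right).$$
For $p>0$ let $q(p)$ be the solution of $\E\lfloor q+p(Y-\E Y)\rfloor=-1/2$, and let $\kappa(Y)=\sup_p|q(p)|$. We prove that
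$$d_K(S_n,S_n')=\frac{\kappa(Y)\,n+O(\sqrt{nL})}{m}$$
once $m$ exceeds a constant multiple of $n$, and that $\kappa(Y)=0$ if and only if $Y$ is symmetric about its mean. We also show that tables of size $\omega(\sqrt n)$ are necessary and sufficient for vanishing error when $Y$ is symmetric. Any asymmetry, however slight or smooth, raises the requirement to $\omega(n)$, and so does the one-sided constraint.

Section~\ref{sec:relwork} places these results among earlier ones. Section~\ref{sec:analysis} describes the algorithm and builds up to the main results, Theorems~\ref{the:rate} and~\ref{the:size}. Section~\ref{sec:variants} treats tasks given as finite tables, and a variant that avoids the linear error. Section~\ref{sec:discussion} lists what remains open.

\section{Related work}\label{sec:relwork}

The closest work is that of Cohen, Shimony and Weiss~\cite{CSW}. They prove that $n$ one-sided trimming steps of error $\varepsilon$ each give a total error of at most $n\varepsilon$, and they show that this is tight for their trimming operator, using task distributions built for the given $n$ and $\varepsilon$. Optimal single steps were then developed in~\cite{CGW18,CFW,CGW22}, and best Kolmogorov approximations of general distributions are characterised by Berger and Xu~\cite{BX}. With optimal steps, the argument of~\cite{CSW} gives $n/(2m)$ in the two-sided case and $n/m$ in the one-sided case. We are not aware of a sharper upper bound for this procedure, or of a lower bound for a fixed task distribution. In real-time systems the same operation is called re-sampling~\cite{Maxim}.

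For regular tasks, the procedure amounts to repeated convolution in fixed-point arithmetic (Lemma~\ref{lem:round}). It is therefore related to the analysis of rounding errors for the heat equation by Croci and Giles~\cite{CG}. They find that rounding to nearest stagnates, with an error bound linear in the number of steps, and that stochastic rounding does much better. Our procedure is deterministic. We identify exactly when its errors cancel, and the rate at which they accumulate when they do not.

Our method is to compare the iterates of a monotone map with explicit functions. This is the approach to monotone schemes of Barles and Souganidis~\cite{BS}. Chatterjee and Souganidis~\cite{CS} apply it to deterministic growth models, and point out that the right scaling depends on whether the scheme moves linear functions. We use the same criterion with staircases in place of linear functions, as is done for chains of particles in~\cite{FIM}. In that language, $q$ is an effective Hamiltonian. These works prove convergence of rescaled solutions. Here the initial function is a jump, and the error that we need to measure is of smaller order than the solution, so we give direct quantitative proofs. We also use two classical devices: exponential tilting of sums~\cite{Feller} and M\"obius inversion of the sawtooth series~\cite{Davenport}.

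\section{The error of repeated approximation}\label{sec:analysis}

Algorithm~\ref{alg:seq} is the procedure for sequences from~\cite{CSW}, with optimal steps. It has a two-sided and a one-sided version. If several one-sided approximations are optimal, we take the one with the pointwise smallest cdf. Lemma~\ref{lem:round} shows that this determines the output for regular tasks.

\begin{algorithm}
\DontPrintSemicolon
$S_0'\gets 0$\;
\For{$k\gets 1$ \textbf{to} $n$}{
  $S_k'\gets$ an optimal (one-sided) $m$-approximation of $S_{k-1}'+Y_k$\;
}
\Return{$S_n'$}
\caption{$seqApprox(Y_1,\dots,Y_n,m)$}
\label{alg:seq}
\end{algorithm}

All summands are independent and, unless stated otherwise, the tasks $Y_k$ are regular. Shifting the tasks and changing the unit of time do not affect the error. We thus assume that each task has mean zero and lies in an interval of length at most one, so $|Y_k|\le1$. Let $V$ bound the total variations on $\R$ of their densities; necessarily $V\ge2$. Positive constants $c,C$ depend only on $V$, and $c_Y,C_Y$ depend only on the distribution of $Y$. They may change from line to line.

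Let $F_k$ and $f_k$ be the cdf and density of $S_k=Y_1+\dots+Y_k$, and put
$$D_n=m\,d_K(S_n,S_n'),\qquad W=\sqrt{nL}.$$
Hoeffding's bounds~\cite{Hoeffding} give $\log\E e^{\theta S_k}\le k\theta^2/8$ and $Pr(\pm S_k\ge t)\le e^{-2t^2/k}$ for $t\ge0$. In particular,
\begin{equation}\label{eq:tail}
m\,Pr(\pm S_k\ge W)\le me^{-2L}\le\sqrt n\qquad (k\le n).
\end{equation}
When a single task $Y$ is discussed, $f$ is its density, $F$ is its cdf, $(\alpha,\beta)$ is the interval on which $f>0$, and $PN(x)=\E N(x-Y)$. We write $P_k$ for this operator when $Y=Y_k$. Finally, let $\rho(u)=\lfloor u+1/2\rfloor$ in the two-sided version and $\rho(u)=\lceil u\rceil$ in the one-sided version.

\begin{lemma}\label{lem:round}
Let $N_0=m\mathbf 1_{[0,\infty)}$ and $N_k=\rho(P_kN_{k-1})$. Then $N_k=mF_{S_k'}$ outside a finite set, and $D_k=\sup_x|N_k(x)-mF_k(x)|$. For $k\ge1$ we have $1/2\le D_k\le k$.
\end{lemma}
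\begin{proof}
Suppose that $S_{k-1}'$ is uniform on the multiset $x_1\le\dots\le x_m$. Then $S_{k-1}'+Y_k$ has the continuous cdf $H/m$, where
\begin{equation}\label{eq:H}
H(x)=P_kN_{k-1}(x)=\sum_{i=1}^mF(x-x_i).
\end{equation}
An atom of mass $w$ forces a distance of at least $w/2$ from a continuous cdf, and of at least $w$ under the one-sided constraint. The right-continuous version of $\rho(H)/m$ has distance at most $1/(2m)$, respectively $1/m$. Hence it is optimal, and every optimal approximation has $m$ atoms of mass $1/m$.

In the one-sided case, $\lceil H\rceil$ is the smallest integer-valued function above $H$. In the two-sided case, the $j$th atom must solve $H(x)=j-1/2$. The solution is unique, because at a solution some term of~\eqref{eq:H} lies in $(0,1)$ and is strictly increasing. This proves the first claim, and the formula for $D_k$ follows since $F_k$ is continuous for $k\ge1$. The atoms give $D_k\ge1/2$, and $|\rho(u)-u|\le1$ gives $D_k\le D_{k-1}+1$.
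\end{proof}

\begin{example}
With $m=1$, the two-sided version returns the sum of the medians. With $m=2$ and tasks uniform on $(-1/2,1/2)$, it puts the atoms at $\pm1/4$ in the first step and never moves them again.
\end{example}

The map $N\mapsto\rho(PN)$ is monotone, and it commutes with translations of $x$ and with addition of integers. Its value at $x$ depends only on $N$ in $[x-1,x+1]$, and it ignores changes of $N$ on a finite set. We first apply it to an infinite staircase $\lfloor px+b\rfloor$, which describes equally spaced atoms, $p$ to a unit of time.

\begin{definition}
For a task $Y$ of mean zero and $p>0$, let
$$g_p(a)=\E\lfloor a-pY\rfloor,\qquad q(p)=-\inf\{a\colon\rho(g_p(a))\ge0\},\qquad \kappa(Y)=\sup_{p>0}|q(p)|.$$
\end{definition}

\begin{lemma}\label{lem:stair}
For every $p>0$:
\begin{enumerate}
\item[(a)] $a+q(p)-1\le\rho(g_p(a))\le a+q(p)$ for all $a$.
\item[(b)] The function $g_p$ is nondecreasing and Lipschitz, with $|g_p'-1|\le V/p$ almost everywhere. It is strictly increasing wherever its value is not an integer.
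\item[(c)] In the two-sided case, $g_p(-q(p))=-1/2$ and $|q(p)|\le\min\{1/2,V/p\}$. In the one-sided case, $|q(p)-1/2|\le\min\{1/2,V/p\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly $g_p$ is nondecreasing and $g_p(a+1)=g_p(a)+1$. If $\rho(g_p(a))=j$, then $\rho(g_p(a-j))=0$ and $\rho(g_p(a-j-1))=-1$. So $a-j-1\le-q(p)\le a-j$, which is (a). Next,
\begin{equation}\label{eq:g}
g_p(a)=\sum_{j\ge1}F\Big(\frac{a-j}p\Big)-\sum_{j\le0}\Big(1-F\Big(\frac{a-j}p\Big)\Big),\qquad
g_p'(a)=\frac1p\sum_{j\in\Z}f\Big(\frac{a-j}p\Big),
\end{equation}
the second identity holding almost everywhere. Its right side is a Riemann sum of mesh $1/p$ for $\int f=1$, so its error is at most $V/p$. If $g_p(a)\notin\Z$, some $(a-j)/p$ lies in $(\alpha,\beta)$, where $F$ is strictly increasing. This proves (b).

The function $g_p(a)-a+1/2$ has period one and mean zero, and its absolute value is at most $1/2$. By (b), its absolute value is also at most $V/p$. By continuity, $g_p(-q(p))$ is $-1/2$ in the two-sided case and $-1$ in the one-sided case. Taking $a=-q(p)$ gives (c).
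\end{proof}

By (a), one step turns $\lfloor px+b\rfloor$ into $\lfloor px+b+q(p)\rfloor$, except possibly at the jumps. So $q(p)$ is the average number of atoms that cross a point from right to left in a step. Since $\lfloor-u\rfloor=-1-\lfloor u\rfloor$ for $u\notin\Z$, the two-sided $q(p)$ is the one defined in the introduction.

\begin{proposition}\label{pro:kappa}
In the two-sided case, $\kappa(Y)=0$ if and only if $Y$ is symmetric. In the one-sided case, $1/2\le\kappa(Y)\le1$, and $\kappa(Y)=1/2$ if $Y$ is symmetric.
\end{proposition}
\begin{proof}
Let $s(p)=g_p(0)+1/2$ and $u(p)=\E\sin(2\pi pY)$. By Lemma~\ref{lem:stair}(b,c), the two-sided $q(p)$ vanishes if and only if $s(p)$ does. The series $\sum_{j\ge1}\sin(2\pi jt)/(\pi j)$ converges boundedly to $\lfloor t\rfloor-t+1/2$ for $t\notin\Z$. Hence
$$s(p)=-\sum_{j\ge1}\frac{u(jp)}{\pi j},\qquad\text{and so}\qquad u(p)=-\pi\sum_{l\ge1}\frac{\mu(l)}{l}\,s(lp),$$
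where $\mu$ is the M\"obius function. The inversion is valid because $|u(p)|\le V/(2\pi p)$ makes the double series absolutely convergent. Thus $s\equiv0$ if and only if $u\equiv0$, that is, if and only if the characteristic function of $Y$ is real.

In the one-sided case, Lemma~\ref{lem:stair}(c) gives $0\le q\le1$ and $q(p)\to1/2$ as $p\to\infty$. If $Y$ is symmetric then $g_p(-1/2)=-1$, because $\lfloor-1/2-t\rfloor+\lfloor-1/2+t\rfloor=-2$ for almost all $t$. So $q(p)\le1/2$.
\end{proof}

\begin{example}
Let $v$ be the median of $Y$. If $p|Y-v|\le1$ almost surely then $g_p(pv)=-1/2$, so the two-sided $q(p)$ equals $-pv$. The density $2y$ on $(0,1)$ has mean $2/3$ and median $1/\sqrt2$. After centring, $p=\sqrt2$ gives $\kappa\ge1-2\sqrt2/3>0.057$.
\end{example}

Our lower bound comes from trapping the computed cdf between two moving staircases.

\begin{proposition}\label{pro:lower}
Let the tasks be copies of $Y$, and let $m\ge pn$. For every $y\ge0$,
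\begin{equation}\label{eq:trap}
N_n(-y)\ge nq(p)-py-1\qquad\text{and}\qquad N_n(y)\le m+nq(p)+py.
\end{equation}
Consequently, $D_n\ge n|q(p)|-(p+2)W$.
\end{proposition}
\begin{proof}
Fix $q'<q(p)$. We claim that
$$N_k(x)\ge\lfloor px+kq'\rfloor\ \text{ for }x\le n-k,\qquad N_k(x)\le m+\lfloor px+kq(p)\rfloor\ \text{ for }x\ge k-n.$$
Both hold for $k=0$ because $m\ge pn$. If the first holds for $k$ and $x\le n-k-1$, then Lemma~\ref{lem:stair}(a) gives
$$N_{k+1}(x)\ge\rho(g_p(px+kq'))>px+(k+1)q'-1.$$
As $N_{k+1}(x)$ is an integer, the first claim follows. The second follows in the same way from the upper bound in Lemma~\ref{lem:stair}(a). Taking $k=n$ and $q'\to q(p)$ proves~\eqref{eq:trap}. For the last statement, take $y=W$ and use~\eqref{eq:tail}, with the first inequality if $q(p)\ge0$ and the second otherwise.
\end{proof}

For a matching upper bound we need staircases that follow the true cdf. The next lemma shows that the cost of bending a staircase depends on the relative change of its slope, however large the slope is.

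\begin{lemma}\label{lem:bend}
Let $0<\lambda\le1$, and let $\Phi\in C^2(\R)$ satisfy $\Phi'>0$ and $|\Phi''|\le\lambda\Phi'$. For every $x$, with $p=\Phi'(x)$,
$$\E\lfloor\Phi(x-Y)\rfloor\le g_p\big(P\Phi(x)+26V\lambda\big).$$
\end{lemma}
\begin{proof}
Put $a=P\Phi(x)$, and define $\psi$ on $[\alpha,\beta]$ by $\Phi(x-y)=a-p\psi(y)$. Then $\psi'(y)=\Phi'(x-y)/\Phi'(x)$ lies in $[e^{-\lambda},e^\lambda]$, so $0<\psi'\le3$ and $|\psi'-1|\le2\lambda$. Since $\E\psi(Y)=0=\E Y$, the function $\psi(y)-y$ has a zero in $[\alpha,\beta]$. Hence $|\psi(y)-y|\le2\lambda$. If $p\le2V$, this gives $\Phi(x-Y)\le a+4V\lambda-pY$, which suffices.

Suppose that $p>2V$. Extend $\psi$ continuously to $\R$ with slope one. For measurable $u\colon\R\to[0,1]$, a change of variables gives
\begin{align*}
|\E u(Y)-\E u(\psi(Y))|&\le\int|f(\psi(y))\psi'(y)-f(y)|\,dy\\
&\le3\int|f(\psi(y))-f(y)|\,dy+2\lambda\le13V\lambda.
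\end{align*}
In the last step we bounded the integrand by the variation of $f$ on $[y-2\lambda,y+2\lambda]$, whose integral is at most $4V\lambda$. Let $u(y)$ be the fractional part of $a-py$. Then
$$\E\lfloor\Phi(x-Y)\rfloor=a-\E u(\psi(Y))\le a-\E u(Y)+13V\lambda=g_p(a)+13V\lambda.$$
The claim follows, since $g_p'\ge1/2$ by Lemma~\ref{lem:stair}(b).
\end{proof}

To apply this lemma we need local estimates for the true density. The tasks need not be identically distributed here.

\begin{lemma}\label{lem:density}
There are $c,C$ such that, whenever $1\le z\le c\sqrt k$, the density $f_k$ is continuously differentiable and
\begin{align}
|f_k'(x)|&\le Cz\,f_k(x)/\sqrt k&&\text{for }|x|\le z\sqrt k,\label{eq:score}\\
\sqrt k\,f_k(x)+k|f_k'(x)|&\le Ce^{-x^2/(2k)}&&\text{for all }x.\label{eq:gauss}
\end{align}
\end{lemma}
\begin{proof}
By making $c$ small we may assume that $k$ is large. For $|\theta|\le1$, replace each task density $f(y)$ by $e^{\theta y}f(y)/\E e^{\theta Y}$. The new density has variation and supremum at most a constant $C_0$. So its variance lies in $[c,1]$, and its characteristic function satisfies $|\varphi(t)|\le C_0/|t|$.

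Let $Z$ be the difference of two independent variables with this density. It has a density bounded by $C_0$ on $[-1,1]$. Hence there is a constant $\varepsilon_0>0$ such that, for $0<|t|\le2C_0$, the distance from $Z$ to $(2\pi/t)\Z$ exceeds $\varepsilon_0$ with probability at least $1/2$. For these $t$ we get $1-|\varphi(t)|^2=\E(1-\cos tZ)\ge ct^2$. Together, the two bounds give $|\varphi(t)|^2\le1/(1+ct^2)$ for all $t$. By Fourier inversion, the density $h_\theta$ of the sum of the $k$ new variables is continuously differentiable, with
$$h_\theta\le C/\sqrt k,\qquad|h_\theta'|\le C/k.$$

Let $\Lambda(\theta)=\log\E e^{\theta S_k}$. The density $h_\theta$ has mean $\Lambda'(\theta)$ and variance $\Lambda''(\theta)\in[ck,k]$. By the Berry--Esseen theorem for independent summands~\cite{Feller}, its cdf is within $C/\sqrt k$ of the normal cdf with these parameters. So for $0<\varepsilon\le1$ it gives mass at least $\varepsilon/2-C/\sqrt k$ to the interval $\Lambda'(\theta)\pm\varepsilon\sqrt k$. By the bound on $h_\theta'$, this mass is at most $2\varepsilon\sqrt k\,h_\theta(\Lambda'(\theta))+C\varepsilon^2$. Fixing a small $\varepsilon$, we obtain $h_\theta(\Lambda'(\theta))\ge1/(8\sqrt k)$ for large $k$.

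For every fixed $\theta$ we have
$$f_k(x)=e^{\Lambda(\theta)-\theta x}h_\theta(x),\qquad f_k'(x)=e^{\Lambda(\theta)-\theta x}\big(h_\theta'(x)-\theta h_\theta(x)\big).$$
If $|x|\le z\sqrt k$, there is $\theta$ with $\Lambda'(\theta)=x$ and $|\theta|\le Cz/\sqrt k\le1$. This choice gives~\eqref{eq:score}. For~\eqref{eq:gauss} we may assume $|x|\le k$. Take $\theta=x/k$, so that $\Lambda(\theta)-\theta x\le-7x^2/(8k)$. The left side of~\eqref{eq:gauss} is then at most $C(1+|x|/\sqrt k)e^{-7x^2/(8k)}$.
\end{proof}

\begin{proposition}\label{pro:upper}
For all $n,m$ and all regular tasks, $D_n\le\sum_{k=1}^n\kappa(Y_k)+CW$.
\end{proposition}
\begin{proof}
The function $mF_k$ fails the hypothesis of Lemma~\ref{lem:bend} in its tails. We repair this by adding $R(x)=\sqrt n\log(1+e^{x/\sqrt n})$, which satisfies
$$R>0,\qquad\tfrac12e^{-|x|/\sqrt n}\le R'(x)\le1,\qquad0<R''\le R'/\sqrt n.$$
Put $\Psi_k=mF_k+R$. The tasks are centred, so Taylor's theorem gives $P_{k+1}\Psi_k\le\Psi_{k+1}+1/\sqrt n$.

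For $1\le k\le n$ let $L_k=\log(3+m/\sqrt k)$ and $\lambda_k=C_1\sqrt{L_k/k}$, where $C_1$ is a large constant. Let $\lambda_0=2$. We claim that
\begin{equation}\label{eq:barrier}
|\Psi_k''|\le\lambda_k\Psi_k'\qquad\text{whenever }\lambda_k\le1.
\end{equation}
Indeed, Lemma~\ref{lem:density} then applies with $z=4\sqrt{L_k}$. Let $t=|x|/\sqrt k$. If $t\le z$, then~\eqref{eq:score} gives $m|f_k'(x)|\le\lambda_kmf_k(x)$. If $t>z$, then $t^2/2\ge t+L_k$, and~\eqref{eq:gauss} gives
$$m|f_k'(x)|\le\frac{Cm}ke^{-t-L_k}\le\frac{C}{\sqrt k}e^{-t}\le\frac{2C}{\sqrt k}R'(x).$$
Adding the bound on $R''$ proves~\eqref{eq:barrier}.

Next we show by induction that $N_k\le\Psi_k+b_k$, where
$$b_0=0,\qquad b_{k+1}=b_k+\kappa(Y_{k+1})+26V\lambda_k+1/\sqrt n.$$
This holds for $k=0$, since $N_0=mF_0$. Assume it for $k$, and let $\Phi=\Psi_k+b_k$. If $\lambda_k>1$, the trivial bound $N_{k+1}\le P_{k+1}\Phi+1$ is enough. If $\lambda_k\le1$, we use that $N_k$ is integer-valued, so that $N_k\le\lfloor\Phi\rfloor$. Lemmas~\ref{lem:bend} and~\ref{lem:stair}(a), applied to $Y_{k+1}$, give
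\begin{equation}\label{eq:step}
N_{k+1}(x)\le P_{k+1}\Phi(x)+26V\lambda_k+q(\Phi'(x)),
\end{equation}
which completes the induction.

Since $L_k\le L+\log(n/k)$, we have $\sum_{k<n}\lambda_k\le CW$, so $b_n\le\sum_k\kappa(Y_k)+CW$. For $x\le W$ we obtain $N_n(x)-mF_n(x)\le R(W)+b_n\le2W+b_n$. For $x>W$, the bound $N_n\le m$ and~\eqref{eq:tail} give $N_n(x)-mF_n(x)\le\sqrt n$.

It remains to bound $mF_n-N_n$. In the one-sided case it is never positive. In the two-sided case we apply the above to the tasks $-Y_k$. This reflects the output and changes $q$ to $-q$, so it leaves $\kappa$ unchanged.
\end{proof}

For symmetric tasks, even with different distributions, the two-sided error is therefore $O(\sqrt{nL}/m)$. For identical tasks this is tight up to the power of $L$.

\begin{proposition}\label{pro:symlower}
If the tasks are copies of a symmetric $Y$, the two-sided version has $D_n\ge c\min\{m,\sqrt{n/L}\}$.
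\end{proposition}
\begin{proof}
Here $\alpha=-\beta$ and $\beta\le1/2$. We first show that consecutive atoms are never more than $3\beta<2$ apart. Consider one step, with $H$ as in~\eqref{eq:H}. Since $H(x_j-\beta)\le j-1$ and $H(x_j+\beta)\ge j$, the $j$th atom moves by at most $\beta$. So a gap shorter than $\beta$ becomes at most $3\beta$. If $x_{j+1}-x_j\ge\beta$, then $F(0)=1/2$ gives $H(x_j)\le j-1/2$ and $H(x_{j+1})\ge j+1/2$. The $j$th atom then cannot move left and the next cannot move right, so this gap does not grow.

Let $z=C_2\sqrt L$, where $C_2$ is a large constant. If $z$ is too large for Lemma~\ref{lem:density} with $k=n$, then $n/L$ is bounded and $D_n\ge1/2$ suffices. Otherwise~\eqref{eq:gauss} gives $mf_n(x)\le1/8$ for $|x|\ge z\sqrt n$. Integrating~\eqref{eq:score} from $-z\sqrt n$, we get
$$mf_n\le1/8+\lambda\,mF_n\quad\text{on }\R,\qquad\text{where }\lambda=C\sqrt{L/n}.$$
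Let $J=\lceil4D_n\rceil\le6D_n$. If $J>m$ we are done. Otherwise let $x_1<\dots<x_J$ be the first $J$ atoms of $S_n'$. Then $mF_n(x_1)\le D_n$ and $|mF_n(x_J)-J|\le D_n$. So on $[x_1,x_J]$, an interval of length at most $2J$, the function $mF_n$ rises by at least $J/2$ and stays below $2J$. Hence $J/2\le2J(1/8+2\lambda J)$, that is, $J\ge1/(16\lambda)$.
\end{proof}

The last ingredient shows that, for fixed $m$, the table stops spreading. In the two-sided version it travels with the median of the task instead of the mean.

\begin{proposition}\label{pro:median}
Let the tasks be copies of $Y$. Let $v$ be the median of $Y$ in the two-sided version, and let $v=\alpha$ in the one-sided version. Then $|S_n'-nv|\le m$.
\end{proposition}
\begin{proof}
Let $U(x)$ count the integers $j\in\{0,\dots,m-1\}$ with $j\le x$. At most one term of $PU(x)=\sum_{j=0}^{m-1}F(x-j)$ is not an integer, so the sum can be rounded term by term. This gives $\rho(PU(x))=U(x-v)$ outside a finite set. Since $U(x)\le N_0(x)\le U(x+m)$, monotonicity gives $U(x-nv)\le N_n(x)\le U(x-nv+m)$ outside a finite set.
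\end{proof}

We can now state the main results.

\begin{theorem}\label{the:rate}
Run $seqApprox$ on $n$ copies of a regular task $Y$.
\begin{enumerate}
\item[(a)] In the two-sided version with symmetric $Y$, for all $n$ and $m$,
$$c_Y\min\Big\{1,\frac{\sqrt{n/L}}m\Big\}\le d_K(S_n,S_n')\le C_Y\frac{\sqrt{nL}}m.$$
\item[(b)] In the two-sided version with asymmetric $Y$, we have $0<\kappa(Y)\le1/2$, and for all $m\ge C_Yn$,
$$\Big|d_K(S_n,S_n')-\kappa(Y)\frac nm\Big|\le C_Y\frac{\sqrt{nL}}m.$$
\item[(c)] In the one-sided version we have $1/2\le\kappa(Y)\le1$. If $n\to\infty$, $m/n\to\infty$ and $\log m=o(n)$, then $d_K(S_n,S_n')=(\kappa(Y)+o(1))\,n/m$.
\end{enumerate}
\end{theorem}
\begin{proof}
The claims on $\kappa$ are in Proposition~\ref{pro:kappa} and Lemma~\ref{lem:stair}(c). All upper bounds follow from Proposition~\ref{pro:upper}, and the lower bound in (a) is Proposition~\ref{pro:symlower}. In (b), Lemma~\ref{lem:stair}(c) lets us restrict the supremum defining $\kappa(Y)$ to $p\le2V/\kappa(Y)$. If $m\ge2Vn/\kappa(Y)$, Proposition~\ref{pro:lower} applies to all these $p$. In (c) we have $W=o(n)$, so Proposition~\ref{pro:lower} gives $\liminf D_n/n\ge|q(p)|$ for every fixed $p$.
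\end{proof}

\begin{theorem}\label{the:size}
Run $seqApprox$ on $n$ copies of a regular task $Y$, with $m=m(n)$ and $n\to\infty$. In the two-sided version with symmetric $Y$, the error $d_K(S_n,S_n')$ tends to zero if and only if $m/\sqrt n\to\infty$. In every other case it tends to zero if and only if $m/n\to\infty$.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{the:rate}(a) and from $D_n\le n$.

For necessity, suppose first that $m/\sqrt n$ is bounded along a subsequence. By Proposition~\ref{pro:median}, $S_n'$ lies in an interval of length $O(\sqrt n)$. By the central limit theorem, the probability that $S_n$ lies in such an interval is bounded away from one. So the error does not tend to zero.

It remains to treat $\kappa(Y)>0$, along a subsequence on which $m/\sqrt n\to\infty$ and $m\le An$ for a constant $A$. We show that the table is spread too widely at an early step and cannot contract afterwards. Fix $p$ with $q=q(p)\ne0$, and put
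$$\varepsilon=\min\Big\{\frac1A,\frac1p,\frac14\Big\},\qquad k=\lfloor\varepsilon m\rfloor\le n,\qquad\ell=\frac{k|q|}{4p},\qquad\gamma=\frac{\varepsilon|q|}4.$$
We use~\eqref{eq:trap} at step $k$, the bound $D_k\le k\le m/4$, and the law of large numbers. If $q>0$, they give $N_k(-2\ell)\ge\gamma m$ and $N_k(-\ell)\le m/2$ for large $n$. If $q<0$, they give $N_k(2\ell)\le(1-\gamma)m$ and $N_k(\ell)\ge m/2$. In both cases,
$$N_k(x+\ell)\le N_k(x)+\lfloor(1-\gamma)m\rfloor\qquad\text{for all }x.$$
The map $N\mapsto\rho(PN)$ preserves this inequality, so $N_n(\ell/2)-N_n(-\ell/2)\le(1-\gamma)m$. On the other hand, $\ell/\sqrt n\to\infty$, so $F_n(\ell/2)-F_n(-\ell/2)\to1$. The error is therefore at least $\gamma/2-o(1)$ along the subsequence.
\end{proof}

\section{Variants of the algorithm}\label{sec:variants}

The algorithms of~\cite{CFW,CGW22} take finite tables as input. For such input, an optimal approximation need not be unique or have equal masses. We show that the rates are unaffected when the table is a fine discretisation of a regular task, whichever optimal approximations are returned.

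\begin{proposition}\label{pro:discrete}
Let $Y$ be regular, and let $Z$ have finite support and satisfy $d_K(Y,Z)\le\delta=1/(20m^2\sqrt n)$. Run $seqApprox$ on $n$ copies of $Z$, with arbitrary optimal approximations, and measure the error from the exact sum of these copies. In the two-sided version, the upper bound of Theorem~\ref{the:rate}(a) and the estimate of Theorem~\ref{the:rate}(b) hold, with the same $\kappa(Y)$. In the one-sided version, the error is at least $(1/2-o(1))\,n/m$ in the regime of Theorem~\ref{the:rate}(c).
\end{proposition}
\begin{proof}
The symbols $P$, $g_p$, $q$ and $F_k$ still refer to $Y$. Consider the two-sided version. Rounding a cdf shows that each step has error at most $1/(2m)$. So $S_k'$ is within $1/(2m)+\delta$ of the continuous variable $S_{k-1}'+Y$, and each of its atoms has mass at most $1/m+2\delta$.

For $k\ge1$ redefine $N_k(x)$ as the number of these atoms in $(-\infty,x]$, and keep $N_0$ as before. Bounding the mass on each side of $x$ gives $|N_k-mF_{S_k'}|\le2m^2\delta$. Therefore
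\begin{equation}\label{eq:perturbed}
|N_k-PN_{k-1}|\le1/2+\eta,\qquad\text{where }\eta=5m^2\delta=1/(4\sqrt n).
\end{equation}
Also, $m$ times the final error differs from $\sup|N_n-mF_n|$ by at most $2m^2\delta+mn\delta\le\sqrt n$.

We claim that $g_p'(a)\ge c_Y$ for all $p$ and almost all $a$ with $|g_p(a)+1/2|\le1/4$. For $p\ge2V$ this is Lemma~\ref{lem:stair}(b). For $p<2V$, at most $K=2V+1$ of the points $(a-j)/p$ in~\eqref{eq:g} lie in $(\alpha,\beta)$. As $g_p(a)$ is at least $1/4$ from every integer, $F$ takes a value in $[1/(4K),1-1/(4K)]$ at one of them. The density is bounded below on the compact set of such points, so the claim follows from~\eqref{eq:g}.

Since $g_p(-q(p))=-1/2$ and $\eta\le1/4$, the claim gives, for every integer $j$,
\begin{align*}
j\le g_p(a)+1/2+\eta&\ \Longrightarrow\ g_p(a-j)\ge-1/2-\eta\ \Longrightarrow\ j\le a+q(p)+\eta/c_Y,\\
j\ge g_p(a)-1/2-\eta&\ \Longrightarrow\ g_p(a-j-1)\le-1/2+\eta\ \Longrightarrow\ j\ge a+q(p)-1-\eta/c_Y.
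\end{align*}
The inductions in Propositions~\ref{pro:lower} and~\ref{pro:upper} use the recursion only through integrality, the bound $N_{k+1}\le PN_k+1$, and Lemma~\ref{lem:stair}(a). The first two still hold, and by~\eqref{eq:perturbed} the implications above replace the third. This costs $\eta/c_Y$ in each step, and so at most $C_Y\sqrt n$ in total.

In the one-sided version, the cdf of $S_k'$ exceeds that of $S_{k-1}'+Y$ by between $-\delta$ and $1/m+\delta$. The atoms obey the same bound as before, and $N_k\ge PN_{k-1}-\eta$. For $p\ge2V$, an integer $j\ge g_p(a)-\eta$ satisfies $j\ge\lceil g_p(a-2\eta)\rceil\ge a+q(p)-1-2\eta$. So the first inequality of~\eqref{eq:trap} holds with a loss of $2n\eta\le\sqrt n$. We conclude as in Theorem~\ref{the:rate}(c), since $q(p)\to1/2$.
\end{proof}

By Lemma~\ref{lem:stair}(c), the two-sided $q(p)$ is small where the atoms are dense. The linear error thus depends on long sparse tails, which suggests not letting them form. Algorithm~\ref{alg:clip} does this, for tasks normalised as in Section~\ref{sec:analysis}. Line~4 can only increase the error of the step in which it is executed. Nevertheless, for asymmetric tasks it reduces the required table size from $n$ to about $n^{3/4}$.

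\begin{algorithm}
\DontPrintSemicolon
$S_0'\gets 0$, $W\gets\sqrt{n\log(3+m/\sqrt n)}$\;
\For{$k\gets 1$ \textbf{to} $n$}{
  $X\gets$ the optimal $m$-approximation of $S_{k-1}'+Y_k$\;
  $S_k'\gets\min\{W,\max\{-W,X\}\}$\;
}
\Return{$S_n'$}
\caption{$clipApprox(Y_1,\dots,Y_n,m)$}
\label{alg:clip}
\end{algorithm}

\begin{theorem}\label{the:clip}
For all regular tasks, not necessarily symmetric or identically distributed, the output of $clipApprox$ satisfies
$$d_K(S_n,S_n')\le C\,\frac{n^{3/4}L^{1/4}+\sqrt{nL}}m.$$
\end{theorem}
\begin{proof}
Let $N_k=mF_{S_k'}$. By the proof of Lemma~\ref{lem:round}, $N_{k+1}$ equals $\rho(P_{k+1}N_k)$ on $[-W,W)$. It is zero to the left of this interval and $m$ to its right. Take $\Psi_k$ and $\lambda_k$ from the proof of Proposition~\ref{pro:upper}, let $r=(n/L)^{1/4}$, and put
$$\Phi_k(x)=\Psi_k(x)+r(x+W+1)+b_k,$$
where $b_0=\sqrt n$ and $b_{k+1}=b_k+V/r+26V\lambda_k+1/\sqrt n$.

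We claim that $N_k\le\Phi_k$ on $[-W-1,\infty)$. For $x<-W$ this holds because $\Phi_k(x)\ge0$, and for $x\ge W$ it follows from~\eqref{eq:tail}. On $[-W,W)$ we use the induction of Proposition~\ref{pro:upper}, whose step only involves values on $[-W-1,\infty)$. The linear term is fixed by $P_{k+1}$, and adding it preserves~\eqref{eq:barrier}. Moreover $\Phi_k'\ge r$, so by Lemma~\ref{lem:stair}(c) the last term of~\eqref{eq:step} is at most $V/r$. This proves the claim.

For $|x|\le W$ we obtain $N_n(x)-mF_n(x)\le nV/r+r(2W+1)+CW$, which is of the stated order. For $x<-W$ the difference is not positive, and for $x>W$ it is at most $\sqrt n$. Reflecting the tasks gives the same bound on $mF_n-N_n$.
\end{proof}

\section{Discussion and future work}\label{sec:discussion}

For regular tasks, every two-sided optimal step makes an error of exactly $1/(2m)$. The size of these errors therefore does not determine the accuracy of the final table. They nearly cancel for symmetric tasks, while for any other task they add up at the rate $\kappa(Y)/m$ per step. Theorem~\ref{the:clip} shows that choosing the best table at each step can lose a polynomial factor against a simple alternative with tables of the same size. We do not claim that its exponent $3/4$ is the best possible.

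Several questions remain. The two bounds in Theorem~\ref{the:rate}(a) differ by a factor of $L$. Proposition~\ref{pro:discrete} requires fine tables, and does not cover a fixed task with few values, for which the optimal step is no longer close to rounding. Finally, we treated sequences of bounded tasks. It would be interesting to find the corresponding rates for unbounded durations and for schedules that alternate sums with maxima.

\begin{thebibliography}{99}

\bibitem{BS} G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Analysis}, 4:271--283, 1991.

\bibitem{BX} A. Berger and C. Xu. Best finite approximations of Benford's law. arXiv:1803.10370, 2018.

\bibitem{CS} S. Chatterjee and P. E. Souganidis. Convergence of deterministic growth models. arXiv:2108.00538, 2021.

\bibitem{CFW} L. Cohen, D. Fried and G. Weiss. An optimal approximation of discrete random variables with respect to the Kolmogorov distance. arXiv:1805.07535, 2018.

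\bibitem{CGW18} L. Cohen, T. Grinshpoun and G. Weiss. Optimal approximation of random variables for estimating the probability of meeting a plan deadline. In \emph{AAAI}, 2018.

\bibitem{CGW22} L. Cohen, T. Grinshpoun and G. Weiss. Efficient one sided Kolmogorov approximation. arXiv:2207.07916, 2022.

\bibitem{CSW} L. Cohen, S. E. Shimony and G. Weiss. Estimating the probability of meeting a deadline in hierarchical plans. In \emph{IJCAI}, 2015. Extended version: arXiv:1503.01327.

\bibitem{CG} M. Croci and M. B. Giles. Effects of round-to-nearest and stochastic rounding in the numerical solution of the heat equation in low precision. arXiv:2010.16225, 2020.

\bibitem{Davenport} H. Davenport. On some infinite series involving arithmetical functions. \emph{Quarterly Journal of Mathematics}, 8:8--13, 1937.

\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II, chapter XVI. Wiley, second edition, 1971.

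\bibitem{FIM} N. Forcadel, C. Imbert and R. Monneau. Homogenization of fully overdamped Frenkel--Kontorova models. \emph{Journal of Differential Equations}, 246:1057--1097, 2009.

\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Maxim} D. Maxim, M. Houston, L. Santinelli, G. Bernat, R. I. Davis and L. Cucu-Grosjean. Re-sampling for statistical timing analysis of real-time systems. In \emph{RTNS}, 2012.

\end{thebibliography}

\end{document}
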